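\documentclass{article}
\usepackage[paperwidth=7in, paperheight=10in, margin=.875in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bX}{\overleftarrow{X}}
\newcommand{\bW}{\overleftarrow{W}}
\newcommand{\fY}{\overrightarrow{Y}}
\newcommand{\fZ}{\overrightarrow{Z}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Time-Inverse Forward Backward Doubly Stochastic Differential Equations and the Optimal Filter: A Short Proof}
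\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Bao, Cao and Han that the square integrable solution of a time-inverse forward backward doubly stochastic differential equation is the unnormalized filtering density. Both objects are tested against exponentials of the observation, and the two results are matched by a change of variables along an ordinary differential equation. No time discretization, partial differential equation or derivative of the solution is used. The proof applies in any dimension to signals with additive, possibly correlated, noise with bounded coefficients, a Lipschitz drift of class $C^1$ in space, and a bounded measurable observation function.
\end{abstract}

\section{Introduction}

Optimal filtering asks for the conditional law of a hidden diffusion $U_t$ when only a noisy record $\{V_s: 0\le s\le t\}$ of it is available. Kallianpur and Striebel \cite{KS} wrote this law as a ratio of conditional expectations under a reference measure, and Zakai \cite{Zakai} found a linear stochastic partial differential equation (SPDE) for the density of the numerator. Pardoux \cite{Pardoux} obtained that equation as the adjoint of a backward SPDE. Later, Pardoux and Peng \cite{PP} introduced forward backward doubly stochastic differential equations (FBDSDEs) in order to represent the solutions of such SPDEs.

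\smallskip
Bao, Cao and Han \cite[Theorem 3.6]{BCH} showed that the unnormalized filtering density is given by a time-inverse FBDSDE system; see \cite{BCZ} for the numerical use of such systems. We know of two routes to this result. The proof in \cite{BCH} follows the plan of \cite{Pardoux}. It derives a Feynman-Kac formula for a second FBDSDE system and then shows that the two systems are adjoint, each time by discretizing and estimating remainders that involve spatial derivatives of the solutions. The other route passes through the Zakai equation. It requires the derivation of that equation, a uniqueness theorem for it, and the correspondence between FBDSDEs and SPDEs from \cite{PP} or \cite{BM}.

\smallskip
In this paper we prove the theorem without any of these steps. We multiply the solution by an exponential martingale of $V$ and by a backward exponential weight. One application of It\^o's product rule shows that the product has constant mean. Liouville's formula and a Gaussian shift then identify this mean with the corresponding moment of the filter. As in \cite{BCH}, the noise is additive with bounded coefficients, and the statement concerns square integrable solutions. Beyond that we only need a bounded measurable observation function and a continuous drift with a bounded continuous spatial gradient. These conditions are weaker than those of \cite{BCH}, and the dimensions are arbitrary.

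\smallskip
The ingredients are classical. Testing against exponentials of the observation is a standard device for the Zakai equation, usually combined with a dual parabolic equation; see Bensoussan \cite{Bensoussan}, Rozovskii \cite{Rozovskii} and the recent account \cite{CC}. The backward weight is the usual integrating factor of a linear backward SDE \cite{EPQ}. Changes of variables along a flow are used for SPDEs and filtering by Kunita \cite{Kunita}, and for doubly stochastic equations by Bally and Matoussi \cite{BM}. Hu, Nualart and Song \cite{HNS} solve linear doubly stochastic equations in which the coefficient of the external noise does not contain $Z$. They need an approximation argument, because their integrating factor lacks the adaptedness required by It\^o's formula. Our contribution is to apply the exponential test to the FBDSDE itself. The integrating factor is then adapted, and it also absorbs the $Z$ term produced by correlated noise.

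\smallskip
Section \ref{sec:pre} describes the filtering model and the FBDSDE system and recalls the tools. Section \ref{sec:main} contains the proof, and Section \ref{sec:close} comments on its scope.

\section{Preliminaries}\label{sec:pre}

Fix $T>0$. On a complete probability space $(\Omega,\F,\PP)$, let $W$ and $B$ be independent standard Brownian motions in $\R^d$ and $\R^l$. For a process $\beta$, we write $\F^\beta_{s,t}$ for the completed $\sigma$-field of its increments on $[s,t]$, and $\F^\beta_t=\F^\beta_{0,t}$. For a bounded deterministic function $q$, put
\[
\cE^\beta_{s,t}(q):=\exp\Big\{\int_s^t q_u\cdot\mathrm{d}\beta_u-\frac12\int_s^t|q_u|^2\dd u\Big\},\qquad \cE^\beta(q):=\cE^\beta_{0,T}(q).
\]
We use the Cameron-Martin theorem in the following form: if $\beta$ is a standard Brownian motion, then $\beta-\int_0^\cdot q_u\dd u$ is a standard Brownian motion under the probability with density $\cE^\beta(q)$. A star denotes transposition, and $\langle f,g\rangle=\int_{\R^d}fg\dd x$.

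\subsection{The optimal filtering problem}

The state $U_t\in\R^d$ and the observation $V_t\in\R^l$ satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
\mathrm{d}U_t&=b_t(U_t)\dd t+\rho_t\dd W_t+\tilde\rho_t\dd B_t,\\
\mathrm{d}V_t&=h(U_t)\dd t+\mathrm{d}B_t,\qquad V_0=0,
\end{aligned}\right.
\end{equation}
where $U_0$ is independent of $(W,B)$ and has a Borel probability density $p_0$.

\begin{ass}\label{ass}
The function $h$ is bounded and Borel. The drift $b$ and its spatial gradient $\nabla b$ are continuous in $(t,x)$, and $\nabla b$ is bounded. The matrices $\rho_t,\sigma_t\in\R^{d\times d}$ and $\tilde\rho_t,\theta_t\in\R^{d\times l}$ are bounded Borel functions of $t$ such that
\begin{equation}\label{sigma}
\sigma_t\sigma_t^*=\rho_t\rho_t^*+\tilde\rho_t\tilde\rho_t^*,\qquad \sigma_t\theta_t=\tilde\rho_t .
\end{equation}
\end{ass}

The hypotheses of \cite[Theorem 3.6]{BCH} imply Assumption \ref{ass}. There $d=l=1$, $\sigma$ is bounded, and $\theta=\tilde\rho/\sigma$, so $|\theta|\le1$. The function $h$ is bounded because $h'$ is continuous with bounded support. Finally, $b$ and $b'$ are continuous in $x$ and Lipschitz in $t$ uniformly in $x$, and $b_0'$ is bounded.

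\smallskip
Define the likelihood and the reference measure\footnote{These are the standard definitions, and they are the ones used in the proofs of \cite{BCH}. In Section 2.1 of that paper, $\mathrm{d}U$ is printed in place of $\mathrm{d}V$ and the density is written as restricted to $\F^V_t$.} by
\[
Q_T:=\exp\Big\{\int_0^Th(U_t)\cdot\mathrm{d}V_t-\frac12\int_0^T|h(U_t)|^2\dd t\Big\},\qquad \mathrm{d}\tP:=Q_T^{-1}\dd\PP .
\]
Since $h$ is bounded, Girsanov's theorem shows that $\tP$ is a probability equivalent to $\PP$ under which $W$ and $V$ are independent standard Brownian motions. Moreover $Q_T\in\cL^2(\tP)$. With $\tE$ the expectation under $\tP$, Bayes' rule reads
\begin{equation}\label{KS}
\E\big[\phi(U_T)\,\big|\,\F^V_T\big]=\frac{\tE[\phi(U_T)Q_T\,|\,\F^V_T]}{\tE[Q_T\,|\,\F^V_T]} .
\end{equation}

From now on, $r$ denotes a deterministic step function from $[0,T]$ to $\R^l$. The following fact is well known.

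\begin{lem}\label{total}
The random variables $\cE^V(r)$ span a dense subspace of $\cL^2(\Omega,\F^V_T,\tP)$.
\end{lem}

\noindent\textit{Proof.} Let $\zeta$ be orthogonal to all of them. The image of the signed measure $\zeta\dd\tP$ under the increments of $V$ along any finite partition has identically zero Laplace transform, so this image is zero. Thus $\zeta\dd\tP$ vanishes on an algebra that generates $\F^V_T$ up to null sets, and $\zeta=0$. \hfill$\Box$

\subsection{Forward backward doubly stochastic differential equations}

Here we work under $\tP$. Call a jointly measurable process $\psi$ \emph{adapted} if $\psi_t$ is $\F^V_t\vee\F^W_{t,T}$-measurable for each $t$. Let $\cM^2$ be the space of adapted processes with $\tE\int_0^T|\psi_t|^2\dd t<\infty$, and $\cS^2$ the space of continuous adapted processes with $\tE\sup_t|\psi_t|^2<\infty$. Integrals in $\mathrm{d}V$ are It\^o integrals for the filtration $\F^V_t\vee\F^W_T$. Integrals in $\mathrm{d}\bW$ are backward It\^o integrals, defined with right endpoints, for the decreasing family $\F^V_T\vee\F^W_{t,T}$. For deterministic integrands, $\mathrm{d}\bW$ and $\mathrm{d}W$ give the same integral.

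\smallskip
For $x\in\R^d$, the time-inverse FBDSDE system of \cite{BCH} is
\begin{equation}\label{system}
\left\{
\begin{aligned}
\mathrm{d}\bX_t&=b_t(\bX_t)\dd t-\sigma_t\dd\bW_t,\\
\mathrm{d}\fY_t&=-\dv b_t(\bX_t)\,\fY_t\dd t-\fZ_t\cdot\mathrm{d}\bW_t+\big(h(\bX_t)\fY_t-\theta_t^*\fZ_t\big)\cdot\mathrm{d}V_t,\\
\bX_T&=x,\qquad \fY_0=p_0(\bX_0).
\end{aligned}\right.
\end{equation}
The first equation is solved path by path. Its solution $\bX^x_t$ is continuous in $(t,x)$ and $\F^W_{t,T}$-measurable. As in \cite{BCH,PP}, a \emph{solution} of \eqref{system} is an $\R\times\R^d$-valued pair $(\fY^x,\fZ^x)\in\cS^2\times\cM^2$ satisfying the second equation and its initial condition. We write $\fY_T(x):=\fY^x_T$. This random variable belongs to $\cL^2(\Omega,\F^V_T,\tP)$.

\smallskip
By \cite[Theorem 1.1]{PP} with time reversed, there is exactly one solution if $\sup_t\|\theta_t\|<1$ in operator norm and $p_0(\bX^x_0)\in\cL^2(\tP)$. The latter holds, for example, if $p_0$ has polynomial growth. This is the existence result on which \cite{BCH} relies. Our argument applies to any solution, whether or not these two conditions hold. The only result from \cite{PP} that it uses is It\^o's formula \cite[Lemma 1.3]{PP}, stated here with $V$ as the forward and $W$ as the backward Brownian motion.

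\begin{prop}\label{ito}
Let $\alpha\in\cS^2$ take values in $\R^k$ and satisfy $\mathrm{d}\alpha_t=a_t\dd t+\gamma_t\dd V_t+\delta_t\dd\bW_t$, with $a,\gamma,\delta\in\cM^2$. Then for $\Phi\in C^2(\R^k)$,
\[
\mathrm{d}\Phi(\alpha_t)=\nabla\Phi(\alpha_t)\cdot\big(a_t\dd t+\gamma_t\dd V_t+\delta_t\dd\bW_t\big)
+\tfrac12\mathrm{Tr}\big[\nabla^2\Phi(\alpha_t)(\gamma_t\gamma_t^*-\delta_t\delta_t^*)\big]\dd t .
\]
\end{prop}

\section{Time-Inverse FBDSDEs and Optimal Filtering}\label{sec:main}

We first compute $\tE[\cE^V(r)\fY_T(x)]$. We then integrate in $x$ and compare the result with the filter. Assumption \ref{ass} is in force throughout.

\subsection{Feynman-Kac type formula for the time-inverse system}

\begin{lem}\label{FK}
For every solution of \eqref{system} and every $r$,
\begin{equation}\label{eq:FK}
\tE\big[\cE^V(r)\,\fY_T(x)\big]
=\tE\Big[\cE^W(-\theta r)\,p_0(\bX^x_0)\exp\Big\{\int_0^T(r_t\cdot h-\dv b_t)(\bX^x_t)\dd t\Big\}\Big].
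\end{equation}
\end{lem}

\noindent\textit{Proof.} Write $Y,Z$ for $\fY^x,\fZ^x$, and evaluate $h$ and $\dv b_t$ at $\bX^x_t$. Define the bounded process $c_t:=r_t\cdot h-\dv b_t$ and the weights
\[
M_t:=\cE^V_{0,t}(r),\qquad \Gamma_t:=\cE^W_{t,T}(-\theta r)\exp\Big\{\int_t^Tc_s\dd s\Big\}.
\]
Both weights are adapted, since $M_t$ is $\F^V_t$-measurable and $\Gamma_t$ is $\F^W_{t,T}$-measurable. By Doob's inequality, $\sup_tM_t$ and $\sup_t\Gamma_t$ have moments of all orders. We have $M_0=\Gamma_T=1$ and
\[
\mathrm{d}M_t=M_t\,r_t\cdot\mathrm{d}V_t,\qquad
\mathrm{d}\Gamma_t=-c_t\Gamma_t\dd t+\Gamma_t\,\theta_tr_t\cdot\mathrm{d}\bW_t .
\]
Proposition \ref{ito}, applied to the product of the components of $(M,\Gamma,Y)$, gives
\[
\begin{aligned}
\mathrm{d}(M\Gamma Y)={}&M\Gamma\big[-cY-(\dv b)Y+r\cdot(hY-\theta^*Z)+\theta r\cdot Z\big]\dd t\\
&+M\Gamma\big[(r+h)Y-\theta^*Z\big]\cdot\mathrm{d}V+M\Gamma\big[Y\theta r-Z\big]\cdot\mathrm{d}\bW .
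\end{aligned}
\]
The first bracket is zero. By the Cauchy-Schwarz inequality, each of the two stochastic integrands $H$ satisfies
\[
\tE\Big(\int_0^T|H_t|^2\dd t\Big)^{1/2}\le C\Big(\tE\sup_t(M_t\Gamma_t)^2\Big)^{1/2}\Big(\tE\int_0^T(Y_t^2+|Z_t|^2)\dd t\Big)^{1/2}<\infty .
\]
Hence both stochastic integrals have mean zero, by the Burkholder-Davis-Gundy inequality. Therefore $\tE[M_TY_T]=\tE[\Gamma_0Y_0]$, which is \eqref{eq:FK}. \hfill$\Box$

\subsection{Adjoint flows and the filtering density}

For a continuous path $w:[0,T]\to\R^d$ with $w_0=0$, consider the deterministic equation
\begin{equation}\label{ode}
y_t=y_0+\int_0^tb_s(y_s)\dd s+w_t,\qquad 0\le t\le T.
\end{equation}
Let $\xi^w_t(u)$ be its solution with $y_0=u$, and $\eta^w_t(x)$ its solution with $y_T=x$. The state in \eqref{model} and the process $\bX^x$ in \eqref{system} both solve this equation:
\begin{equation}\label{paths}
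\begin{aligned}
U_t&=\xi^N_t(U_0), &\qquad N_t&:=\int_0^t\rho_s\dd W_s+\int_0^t\tilde\rho_s\dd B_s,\\
\bX^x_t&=\eta^{\tilde N}_t(x), &\qquad \tilde N_t&:=-\int_0^t\sigma_s\dd W_s .
\end{aligned}
\end{equation}

\begin{lem}\label{flow}
Let $\phi$ be bounded and Borel. For every $r$, the functional
\[
F(w):=\int_{\R^d}p_0(u)\,\phi(\xi^w_T(u))\exp\Big\{\int_0^Tr_t\cdot h(\xi^w_t(u))\dd t\Big\}\dd u
\]
is bounded and Borel, and
\[
F(w)=\int_{\R^d}p_0(\eta^w_0(x))\,\phi(x)\exp\Big\{\int_0^T(r_t\cdot h-\dv b_t)(\eta^w_t(x))\dd t\Big\}\dd x .
\]
\end{lem}

\noindent\textit{Proof.} By Gronwall's inequality, $\xi^w_t(u)$ is continuous in $(t,u,w)$, so $F$ is Borel. It is bounded because $\phi$, $r$ and $h$ are bounded and $\int p_0=1$. The function $z=y-w$ solves the ordinary differential equation $\dot z_t=b_t(z_t+w_t)$, whose right side is continuous and has a bounded continuous gradient in $z$. Hence $\xi^w_T$ is a $C^1$ diffeomorphism of $\R^d$, and Liouville's formula \cite[Chapter V]{Hartman} gives
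\[
\det\nabla\xi^w_T(u)=\exp\Big\{\int_0^T\dv b_t(\xi^w_t(u))\dd t\Big\}.
\]
Now substitute $x=\xi^w_T(u)$ in the second integral and use $\eta^w_t(x)=\xi^w_t(u)$. \hfill$\Box$

\medskip
Suppose that \eqref{system} has a solution for each $x$. The pairing $\langle\fY_T,\phi\rangle$ refers to a version of $\fY_T(x)$ that is jointly measurable for $\F^V_T\otimes\mathcal{B}(\R^d)$. Any two such versions agree almost everywhere, and one always exists. Indeed, by Lemma \ref{total} the space $\cL^2(\Omega,\F^V_T,\tP)$ has an orthonormal basis $(\zeta_k)$ in the span of the $\cE^V(r)$. The coefficients $a_k(x)=\tE[\zeta_k\fY_T(x)]$ are Borel by \eqref{eq:FK}. So the sets
\[
A_n:=\big\{x:\ |x|\le n,\ \tE|\fY_T(x)|^2\le n\big\}
\]
are Borel and increase to $\R^d$. The series $\sum_ka_k(x)\zeta_k$ converges in each $\cL^2(\Omega\times A_n)$, and its sum equals $\fY_T(x)$ a.s.\ for almost every $x$.

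\smallskip
We can now prove the theorem of Bao, Cao and Han.

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, and for each $x\in\R^d$ let $(\fY^x,\fZ^x)\in\cS^2\times\cM^2$ solve \eqref{system}. Then, almost surely, $\fY_T$ is a nonnegative element of $\cL^1(\R^d)$. Moreover, for every $\phi\in\cL^\infty(\R^d)$,
\begin{equation}\label{eq:main}
\langle\fY_T,\phi\rangle=\tE\big[\phi(U_T)Q_T\,\big|\,\F^V_T\big]\qquad\text{a.s.}
\end{equation}
\end{thm}

\noindent\textit{Proof.} Fix $r$ and a bounded Borel $\phi$, and put $m_t:=\int_0^t\tilde\rho_sr_s\dd s=\int_0^t\sigma_s\theta_sr_s\dd s$.

\smallskip
Multiply \eqref{eq:FK} by $\phi(x)$ and integrate in $x$. Fubini's theorem applies on the right side, by Lemma \ref{flow} for $|\phi|$. Using \eqref{paths}, Lemma \ref{flow} and then the Cameron-Martin theorem for $W$, we get
\begin{equation}\label{left}
\int_{\R^d}\phi(x)\,\tE\big[\cE^V(r)\fY_T(x)\big]\dd x=\tE\big[\cE^W(-\theta r)F(\tilde N)\big]=\tE\big[F(\tilde N+m)\big].
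\end{equation}
On the other hand, $Q_T\dd\tP=\mathrm{d}\PP$, and $\cE^V(r)=\cE^B(r)\exp\{\int_0^Tr_t\cdot h(U_t)\dd t\}$ by \eqref{model}. Integrating out $U_0$, which is independent of $(W,B)$ under $\PP$, and using the Cameron-Martin theorem for $(W,B)$, we get
\begin{equation}\label{right}
\tE\big[\cE^V(r)\phi(U_T)Q_T\big]=\E\big[\cE^B(r)F(N)\big]=\E\big[F(N+m)\big].
\end{equation}
By \eqref{sigma}, $\tilde N$ under $\tP$ and $N$ under $\PP$ are continuous centered Gaussian processes with the same covariance $\int_0^{s\wedge t}\sigma_u\sigma_u^*\dd u$. Therefore \eqref{left} and \eqref{right} are equal.

\smallskip
Suppose first that $\phi$ vanishes outside some $A_n$. Then $\langle\fY_T,\phi\rangle\in\cL^2(\Omega,\F^V_T,\tP)$, and by Fubini's theorem the equality just proved reads
\[
\tE\big[\cE^V(r)\,\langle\fY_T,\phi\rangle\big]=\tE\big[\cE^V(r)\,\phi(U_T)Q_T\big].
\]
Since $r$ is arbitrary, Lemma \ref{total} gives \eqref{eq:main} for such $\phi$.

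\smallskip
It remains to remove the restriction on $\phi$. Taking $\phi=1_D$ shows that $\fY_T$ has a nonnegative integral over every rectangle $G\times D$ with $G\in\F^V_T$ and $D\subset A_n$ Borel. By the monotone class theorem, $\fY_T\ge0$ almost everywhere on each $\Omega\times A_n$, hence on $\Omega\times\R^d$. For bounded Borel $\phi\ge0$, apply \eqref{eq:main} to $\phi1_{A_n}$ and let $n\to\infty$. Monotone convergence gives \eqref{eq:main} for $\phi$. The choice $\phi=1$ shows that $\fY_T\in\cL^1(\R^d)$ a.s., and linearity then gives \eqref{eq:main} for all bounded Borel $\phi$. Finally, $\phi=1_D$ with $D$ Lebesgue null gives $\PP(U_T\in D)=0$. So both sides depend only on the class of $\phi$ in $\cL^\infty(\R^d)$. \hfill$\Box$

\medskip
\noindent\textbf{Remark.} By \eqref{KS} and \eqref{eq:main}, the conditional density of $U_T$ given $\F^V_T$ is $\fY_T/\langle\fY_T,1\rangle$. The horizon $T$ is arbitrary, so the same holds at any time $\tau$ for which \eqref{system} is solved on $[0,\tau]$.

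\section{Closing Remarks}\label{sec:close}

The proof accounts for each coefficient of the time-inverse system. The term $h\fY$ produces the likelihood, the term $\theta^*\fZ$ produces the shift $m$ of the signal noise, and the term $\dv b$ is the Jacobian of the flow. The two intermediate results \cite[Theorems 3.2 and 3.5]{BCH} are neither used nor reproved, since the second FBDSDE system which they concern never enters. Additivity of the noise, which is part of the model in \cite{BCH}, is what reduces the flow to the deterministic equation \eqref{ode}. State-dependent noise and unbounded observation functions are not treated here.

\end{document}
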